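# Are Solutions Connected When the Data Are Linearly Separable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Bréchet and Mondelli proved that two deep classifiers are joined by a path of low loss if the data and the features of every hidden layer are linearly separable, with a few neurons to spare. We ask whether separability of the data alone is enough. For ReLU networks and two classes, the answer is decided by depth: *(i)* with one hidden layer, three neurons make every sublevel set of the cross-entropy loss connected, and *(ii)* with two or more hidden layers of any widths at least four, two solutions of arbitrarily small loss can be separated by a barrier arbitrarily close to $\log 2$, the largest value possible. The datasets in *(ii)* lie in $\mathbb R^4$, have at most 20 samples per neuron, and contain the label as an input coordinate. A second hidden layer therefore raises the width needed for connectivity on $N$ separable samples from $3$ to $\Theta(N)$. We also show that *(i)* fails at every larger width for three classes, and that a barrier can force the classification error itself to chance level.

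## 1 Introduction

Independently trained networks can often be joined by a path of low loss [2, 3]. Nguyen, Bréchet and Mondelli [1] explain this by a trade-off between width and the quality of the hidden features. At one end, generic features and two layers of width $\Omega(\sqrt N)$ suffice, where $N$ is the number of samples. At the other end, Corollary 4.4 of [1] needs almost no over-parameterization. It assumes that the data are linearly separable, and that the features of each hidden layer remain so after one neuron per class is deleted.

The first of these assumptions concerns the task, while the second concerns the two solutions. It is natural to expect the second to be dispensable. On separable data a perfect linear rule is always available, and a network that uses a more complicated rule should be able to shift towards it gradually. We determine when this expectation is right.

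**Main contributions.** Theorem 4.1 shows that it fails as badly as possible in every ReLU architecture with at least two hidden layers of width at least four. There are separable data and a perfect classifier that cannot reach the linear rule unless its loss rises almost to that of the zero function. The remaining results locate the source of this failure.

- Theorem 4.2 gives connectivity for two classes whenever the hidden features are separable. In contrast to [1], no neuron has to be deleted. With one hidden layer, no assumption on the solutions remains.
- Corollary 4.3 determines the width that connects all sublevel sets on separable data. It is $3$ for one hidden layer and $\Theta(N)$ at every larger fixed depth.
- Theorem 4.4 shows that with three classes a constant barrier appears already for one hidden layer.
- Theorem 4.5 gives a barrier at chance-level *accuracy* when the first layer is narrower than the input. No amount of width or depth above the first layer removes it.

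**Proof techniques.** We place the samples almost exactly on the decision boundary of a network, with labels in an XOR pattern on each flat piece. This fixes the network to first order, up to rescaling and up to weights that no sample uses. Appending the label to the input lets the first layer translate the two classes against each other. We choose the normals of the pieces to sum to zero, so that such a translation loses as much margin as it gains. Finally, one sample per neuron keeps all the unused weights from becoming useful. This is why the number of samples is linear in the number of neurons.

## 2 Further Related Work

Separable data are a classical setting for positive results on shallow networks. Gori and Tesi [7], Brutzkus et al. [8] and Laurent and von Brecht [9] study their critical points by moving each neuron along the separator, with the sign of its output weight. The proof of Theorem 4.2 starts from the same move. It is also observed in [9] that the description of critical points for two classes does not extend to the multiclass hinge loss. Critical points with separable hidden features are considered in [10].

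For general data, a first layer of width $N+1$ connects all sublevel sets of pyramidal networks with activations such as leaky ReLU [5, 6]. The closest earlier examples of disconnected minima that we know have one hidden layer. Kuditipudi et al. [4] give, for each width, a regression problem generated by a teacher with two neurons. The example in [6] needs at least as many outputs as hidden neurons. Lubana et al. [11] find that sufficiently over-parameterized networks which use an easy input cue are connected to networks which ignore it. Theorems 4.1 and 4.5 give worst-case limits to that phenomenon.

Reading parameters off the bends of a piecewise linear function is the basis of work on identifiability [12, 13, 14]. Claim 5.1 uses this idea to first order, with access only to the decision boundary.

## 3 Preliminaries

We use the model of [1]. A network has widths $n_0,\dots,n_L$, activation $\sigma(t)=\max(t,0)$, features
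$$f_0=x,\qquad f_l=\sigma(W_l^Tf_{l-1}+b_l)\quad(1\le l\le L-1),$$
and output $f_L=W_L^Tf_{L-1}$. Its parameters are collected in $\theta$, and $H=n_1+\dots+n_{L-1}$ is the number of hidden neurons.

Except in Theorem 4.4, the labels are $y_i\in\{\pm1\}$ and $n_L=1$. The *margin* of sample $i$ is $y_if_L(\theta,x_i)$, and the loss is
$$\Phi(\theta)=\frac1N\sum_{i=1}^N\psi\big(y_if_L(\theta,x_i)\big),\qquad \psi(t)=\log(1+e^{-t}).$$
This is the two-class cross-entropy, written in terms of the difference of the two logits. Labelled vectors are *linearly separable* if some affine function $\lambda$ satisfies $y_i\lambda(x_i)>0$ for all $i$.

Any two parameters are joined by a path with loss at most $\max(\Phi(\theta_0),\Phi(\theta_1),\log2)$: shrink $W_L$ to zero, change the hidden layers, and grow $W_L$ again. Thus $\log 2$ is the highest possible barrier between good solutions.

We use the following test for a loss close to $\log2$. For real numbers $M_i$, $\rho\ge0$ and $\epsilon>0$,
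$$\sum_iM_i\le2\epsilon\max\big(0,-\min_iM_i\big)\quad\Longrightarrow\quad\frac1N\sum_i\psi(\rho M_i)\ge\log2-\epsilon.\tag{1}$$
To see this, call the average $A$. Since $\psi(t)\ge\max(0,-t)$, we have $NA\ge\rho\max(0,-\min_iM_i)$. Since $\psi(t)\ge\log2-t/2$, it follows that $A\ge\log2-\epsilon A$, which gives (1).

To *freeze* an activation pattern is to replace $\sigma$ by the identity at the active neurons and by zero at the others. The frozen output is affine in the input and polynomial in $\theta$.

## 4 Main Result: Statement and Discussion

The following theorem is proved in Section 5. The other results of this section are proved in Appendix A.

**Theorem 4.1.** *Let $L\ge3$, $n_0=4$, $n_1,\dots,n_{L-1}\ge4$ and $\epsilon>0$. There are $N\le20H$ distinct samples, half in each class, whose fourth coordinate equals their label, and parameters $\theta_0,\theta_1$ with the following properties. Both classify every sample correctly, both have loss below $\epsilon$, and every continuous path from $\theta_0$ to $\theta_1$ satisfies*
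$$\max_{t\in[0,1]}\Phi(\theta(t))\ge\log2-\epsilon .$$

The network $\theta_1$ outputs a multiple of the fourth coordinate, and the bound also holds for every permutation of its neurons. The barrier persists under all sufficiently small perturbations of the inputs. A large margin does not help either. Shrinking the first three coordinates only reparameterizes $W_1$, so the two classes may be taken to be arbitrarily tight clusters around $(0,0,0,\pm1)$.

**Separable features without spare neurons.** The assumption on the hidden features in [1] therefore cannot be dropped. For two classes, however, the deletion of neurons can.

**Theorem 4.2.** *Let $L\ge2$ and $n_1,\dots,n_{L-1}\ge3$. Suppose that, for both $\theta_0$ and $\theta_1$, the features at layers $0,\dots,L-2$ are linearly separable. Then a piecewise linear path joins $\theta_0$ to $\theta_1$ with loss at most $\max(\Phi(\theta_0),\Phi(\theta_1))$.*

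For $L=2$ the hypothesis concerns only the data. For $L=3$, the solution $\theta_0$ of Theorem 4.1 has separable features at layers $0$ and $2$. Hence a single layer of non-separable features can raise the barrier from zero to almost $\log 2$.

**The width needed on separable data.** Let $w(N,L)$ be the least $m$ with the following property: all sublevel sets of $\Phi$ are path-connected whenever the hidden widths are at least $m$ and the data consist of at most $N$ linearly separable samples.

**Corollary 4.3.** *For $N\ge2$, $w(N,2)=3$. For $L\ge3$ and $N\ge80(L-1)$,*
$$\frac{N}{20(L-1)}<w(N,L)\le N .$$

Section 7 of [1] asks whether several hidden layers of width $\Omega(\sqrt N)$ connect all sublevel sets. For ReLU networks of any fixed depth the answer is no, even on separable data.

**Three classes.** For more classes, linear separability means, as in [1], that a hyperplane separates each class from the others. The shallow case of Theorem 4.2 does not survive.

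**Theorem 4.4.** *Let $L=2$, $n_0=5$, $n_1\ge4$, $n_2=3$ and $\epsilon>0$, and let $\Phi$ be the softmax cross-entropy. There are at most $40n_1$ linearly separable samples and two perfect classifiers of loss below $\epsilon$ such that every continuous path between them reaches loss at least $\frac12\log2-\epsilon$.*

**A barrier in accuracy.** The loss in Theorem 4.1 may be caused by a few badly misclassified samples. If the first layer is narrower than the input, as in the fixed-width fully connected networks tested in [1], the error rate can also be forced to chance level.

**Theorem 4.5.** *Let $n_1<n_0$ and $\epsilon>0$. There are an integer $n^*$ and a compactly supported distribution, linearly separable with positive margin, such that the following holds for all $L\ge3$, $n_2\ge n^*$ and $n_3,\dots,n_{L-1}\ge2$. There are two networks with error probability zero, and every continuous path between them contains a network with error probability at least $\frac12-\epsilon$.*

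Here the distribution does not depend on the upper layers. A fixed architecture has finite VC dimension [15], so the statement also holds, with $2\epsilon$, for the training error on a sufficiently large typical sample.

## 5 Proof of Theorem 4.1

We first construct a network $\theta^\circ$ and the samples, then prove three claims, and finally deduce the theorem. Inputs are written $x=(p,y)$ with $p\in\mathbb R^3$, and $h_\nu$ denotes the output of neuron $\nu$. The construction and Claim 5.1 are valid for every $L\ge2$.

**The core.** Let $(a_1,a_2,a_3,a_4)=(1,-1,1,-1)$ and
$$u_1=p_1+3p_3,\quad u_2=p_2-4p_3+20,\quad u_3=-p_2-4p_3+40,\quad u_4=-p_1+3p_3-42 .$$
Consider the open region where $a_ku_k>0$ for $k\in S_s$ and $a_ku_k<0$ for $k\notin S_s$, with $S_s$ as in the table. There the function $\sum_ka_k\sigma(a_ku_k)$ equals $\ell_s=\sum_{k\in S_s}u_k$. Let $\Gamma_s$ be the zero set of $\ell_s$ in that region.

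| $s$ | $S_s$ | $\ell_s$ | a point of $\Gamma_s$ |
|---|---|---|---|
| 1 | $\{3,4\}$ | $-p_1-p_2-p_3-2$ | $(0,0,-2)$ |
| 2 | $\{1,3,4\}$ | $-p_2+2p_3-2$ | $(0,0,1)$ |
| 3 | $\{1,2,3,4\}$ | $-2p_3+18$ | $(0,0,9)$ |
| 4 | $\{1,2,4\}$ | $p_2+2p_3-22$ | $(0,0,11)$ |
| 5 | $\{1,2\}$ | $p_1+p_2-p_3+20$ | $(0,0,20)$ |
| 6 | $\{1,4\}$ | $6p_3-42$ | $(0,13,7)$ |

The indicator vectors of $S_1,\dots,S_5$ span $\mathbb R^4$, and $\nabla\ell_1,\dots,\nabla\ell_5$ span $\mathbb R^3$. Moreover,
$$\nabla\ell_1+\dots+\nabla\ell_5=0,\qquad 3\nabla\ell_3+\nabla\ell_6=0.\tag{2}$$

**The other neurons.** Call four neurons of layer $L-1$ the *core*, and three neurons in each of the layers $1,\dots,L-2$ *relays*. The remaining hidden neurons are *side neurons*. For the neurons $\nu$ outside the core, choose distinct numbers $t_\nu$ close to zero and put
$$\tau_\nu(p)=2t_\nu p_1-t_\nu^2-p_2 .$$
All $\tau_\nu$ are negative where $p_2>p_1^2$, and $\tau_\nu(t_\mu,t_\mu^2,p_3)=-(t_\nu-t_\mu)^2$. Every line parallel and close to the $p_3$-axis crosses $\Gamma_1,\dots,\Gamma_5$. Hence:

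- **(P1)** Each $\Gamma_s$, $s\le6$, has a point where all $\tau_\nu$ are negative.
- **(P2)** For each $\nu$ and $s\le5$, there is a point $q_{\nu s}\in\Gamma_s$ where $\tau_\nu=0$ and all other $\tau_\mu$ are negative. The vectors $\nabla\tau_\nu$ and $\nabla\ell_s$ are linearly independent.
- **(P3)** The affine functions $\tau_\nu,\ell_1,\ell_5$ are linearly independent.

These properties survive small perturbations. Perturb the functions of the relays, and only those, generically. In each layer, the map $\zeta_l=(-\tau_\nu)_\nu$ formed from the three relays is then an affine bijection of $\mathbb R^3$. The columns $w_\nu$ of the linear part of $\zeta_l^{-1}$ satisfy $\langle\nabla\ell_s,w_\nu\rangle\ne0$ for all $s$. For side neurons, put $w_\nu=e_3=(0,0,1)$.

**The network.** Let $z_\nu=-\tau_\nu$ for relays, $z_\nu=\tau_\nu$ for side neurons, and $z_k=a_ku_k$ for the core. In $\theta^\circ$, neuron $\nu$ of layer $l$ has pre-activation $z_\nu(p^{(l-1)})$, where $p^{(0)}=p$ and
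$$p^{(l)}=\zeta_l^{-1}\big((h_\nu)_{\nu\text{ relay in layer }l}\big)+e_3\sum_{\nu\text{ side in layer }l}h_\nu\qquad(1\le l\le L-2).$$
The output is
$$F(p)=\sum_{k=1}^4a_kh_k+\eta\sum_{\nu\text{ side in layer }L-1}h_\nu,$$
where $\eta>0$ is chosen in Claim 5.2. The weights leaving the fourth input are zero.

Near a point given by (P1), the relays are active, the side neurons are inactive, and $F=\ell_s$. Call this activation pattern $s$, and let pattern $(\nu,s)$ be obtained from it by switching the state of $\nu$. Near $q_{\nu s}$ we have
$$F=\ell_s+g_{\nu s}\,\sigma(\tau_\nu).$$
Here $g_{\nu s}=\eta$ if $\nu$ is in layer $L-1$, and $g_{\nu s}=\langle\nabla\ell_s,w_\nu\rangle$ otherwise, so $g_{\nu s}\neq0$. By (P2), the zero set of $F$ contains an open half-disc centred at $q_{\nu s}$ on which the pattern is $(\nu,s)$ and no pre-activation vanishes.

**The samples.** Take the patterns $1,2,3,3,3,3,4,5,6$ and all patterns $(\nu,s)$ with $s\le5$. For each entry of this list, choose a nondegenerate parallelogram in $\{F=0\}$ that has this pattern and no vanishing pre-activation. Choose the parallelograms disjoint. Label two opposite vertices $+1$ and the other two $-1$, and append the label as fourth coordinate. This gives $N=4(9+5(H-4))\le20H$ samples, all with margin zero. They will be moved slightly at the end.

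We impose one more condition. Call a weight between two side neurons *idle*. The idle weights of $\theta^\circ$ vanish, because $\tau_\nu$ does not depend on $p_3$ for a side neuron. Let $\mu$ be a side neuron of a layer $l\le L-2$. We require a sample $p_\mu$ of pattern $(\mu,2)$ and label $-1$, called the *guard* of $\mu$, such that
$$\frac{\tau_\mu(p)}{|\tau_\nu(p)|}<\frac{\tau_\mu(p_\mu)}{|\tau_\nu(p_\mu)|}=:\frac1{c^*_{\mu\nu}}\tag{3}$$
for every side neuron $\nu$ of layer $l+1$ and every other sample $p$ with a pattern $(\mu,s)$.

To achieve this, take the parallelogram of $(\mu,2)$ within distance $O(t)$ of $q_{\mu2}$, with $\tau_\mu$ equal to $3t,2t,t,2t$ at its vertices. For small $t$, the first vertex has the strictly largest ratio for every $\nu$. Then take the other four parallelograms close enough to the points $q_{\mu s}$.

**Coordinates.** For each hidden neuron, select a nonzero weight entering it from a relay or from $p_1,p_2,p_3$. For the output, select $a_1$. Call the selected weights *anchors*. Let $\theta(\xi,c)$ have the anchors of $\theta^\circ$, idle weights $c$, and all other parameters equal to those of $\theta^\circ$ plus $\xi$. Let $v\in\mathbb R^{n_1}$ be the part of $\xi$ that leaves the fourth input.

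Each pattern has at most one active side neuron, so the frozen margins do not depend on $c$. A dot denotes the derivative at $\theta^\circ$ in direction $\xi$. Let $F^\pi$ be the frozen output of pattern $\pi$ with the fourth input set to zero. The frozen margin of a sample $(p_i,y_i)$ of that pattern has derivative
$$\dot M_i=y_i\dot F^\pi(p_i)+V^\pi .$$
Here $V^\pi$ is the derivative of the frozen output when the first-layer biases move in direction $v$. Since $\dot F^\pi$ is affine and the labels alternate,
$$\sum_{i\text{ in a parallelogram of pattern }\pi}\dot M_i=4V^\pi.\tag{4}$$

**Claim 5.1.** *If $v=0$ and $\dot M_i=0$ for all $i$, then $\xi=0$.*

**Proof of Claim 5.1:** Each $\dot F^\pi$ vanishes on the plane $\{F^\pi=0\}$, so $\dot F^\pi=\kappa_\pi F^\pi$ for some number $\kappa_\pi$.

We extend the notation to nearby parameters. Let $z_\nu$ be the pre-activation of $\nu$ with the relays frozen on and the side neurons frozen off, and let $\tau_\nu=\mp z_\nu$ as before. Let $a_k$ be the output weights of the core and $u_k=a_kz_k$. Let $g_{\nu s}$ be the derivative of the output with respect to $h_\nu$ in pattern $s$. Then, identically in the parameters,
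$$F^s=\sum_{k\in S_s}u_k,\qquad F^{(\nu,s)}=F^s+g_{\nu s}\tau_\nu .$$

The sets $S_s$ give the identities $F^3=F^1+F^5=F^2+F^4-F^6$. Differentiate them. The functions $\ell_1,\ell_5$ are linearly independent, and so are $\ell_2,\ell_4,\ell_6$. Hence $\kappa_1,\dots,\kappa_6$ have a common value $\kappa$. As the indicators of the $S_s$ span $\mathbb R^4$, we get $\dot u_k=\kappa u_k$. In particular, $\dot z_k$ is a multiple of $z_k$ for the core.

For the other neurons,
$$\kappa\ell_s+\dot g_{\nu s}\tau_\nu+g_{\nu s}\dot\tau_\nu=\kappa_{(\nu,s)}(\ell_s+g_{\nu s}\tau_\nu).\tag{5}$$
Thus $\dot\tau_\nu$ lies in both $\operatorname{span}(\tau_\nu,\ell_1)$ and $\operatorname{span}(\tau_\nu,\ell_5)$. By (P3) it is a multiple of $\tau_\nu$. We have shown that $\dot z_\nu=\beta_\nu z_\nu$ for every hidden neuron, with some number $\beta_\nu$.

We now go up through the layers. Let $\nu$ be in layer $l$, and suppose that $\dot z_\mu=0$ for the relays $\mu$ of layer $l-1$. For $l=1$, read $p_1,p_2,p_3$ for these $z_\mu$. Then $\dot z_\nu=\dot b_\nu+\sum_\mu\dot W_{\mu\nu}z_\mu$. The constant $1$ and the three $z_\mu$ form a basis of the affine functions, so $\dot b_\nu=\beta_\nu b_\nu$ and $\dot W_{\mu\nu}=\beta_\nu W_{\mu\nu}$. The anchor of $\nu$ forces $\beta_\nu=0$. At the output we obtain $\dot a_k=\kappa a_k$, and the last anchor forces $\kappa=0$.

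It remains to treat the non-idle weights leaving a side neuron $\nu$. Equation (5) now gives $\dot g_{\nu s}=0$. If $\nu$ is in layer $L-1$, then $g_{\nu s}$ is its only outgoing weight. Otherwise, $\dot g_{\nu s}$ is the inner product of the derivatives of these weights with $(\langle\nabla\ell_s,w_\mu\rangle)_\mu$ if the next layer has relays, and with $(a_k\mathbf 1_{k\in S_s})_k$ if it holds the core. In both cases the five vectors span the whole space, so these derivatives vanish too. $\square$

**Claim 5.2.** *Let $L\ge3$ and $D(\xi)=\max_i(-\dot M_i)$. If $\eta$ is small enough, there is $\alpha>0$ such that, for all $\xi$,*
$$\sum_i\dot M_i\le\frac\epsilon2D(\xi)\qquad\text{and}\qquad D(\xi)\ge\alpha|\xi| .$$

**Proof of Claim 5.2:** Let $\omega=\sum_\nu v_\nu w_\nu$, summed over the relays of layer 1. There are three cases.

- In pattern $s$, we have $V^s=\langle\nabla\ell_s,\omega\rangle$.
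- If $\nu$ is below layer $L-1$, the output in pattern $(\nu,s)$ is $\ell_s(p^{(L-2)})$, and the frozen map giving $p^{(L-2)}$ does not depend on $s$. So $V^{(\nu,s)}=\langle\nabla\ell_s,\omega_\nu\rangle$ for a vector $\omega_\nu$ independent of $s$.
- If $\nu$ is in layer $L-1$, then $V^{(\nu,s)}=\langle\nabla\ell_s+\eta\nabla\tau_\nu,\omega\rangle$.

By (2) and (4),
$$\sum_i\dot M_i=20\,\eta\sum_{\nu\text{ side in layer }L-1}\langle\nabla\tau_\nu,\omega\rangle.\tag{6}$$
On the other hand, (4) gives $D(\xi)\ge\max_{s\le5}\langle-\nabla\ell_s,\omega\rangle\ge c_0|\omega|$. The constant $c_0>0$ is absolute, because the five gradients span $\mathbb R^3$ and sum to zero. The first inequality follows for a value of $\eta$ that depends only on $\epsilon$ and the $\tau_\nu$. It can therefore be fixed before the samples are chosen.

Suppose that $D(\xi)\le0$. Then $\omega=0$, so $v_\nu=0$ for the relays. By (6), the nonnegative numbers $\dot M_i$ sum to zero, and hence all vanish. For a side neuron $\nu$ of layer 1, (4) gives $0=V^{(\nu,s)}=g_{\nu s}v_\nu$. Thus $v=0$, and $\xi=0$ by Claim 5.1. Since $D$ is continuous and positively homogeneous, the second inequality follows. $\square$

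**Claim 5.3.** *There is $\gamma>0$ with the following property. Let $|\xi|\le\gamma$, let $c\le c^*+\gamma$ entrywise, and move each input by at most $\gamma$. Then the margins of $\theta(\xi,c)$ are uniformly bounded, and they equal the frozen margins except at the guards. At the guard of $\mu$, the margin is the frozen margin minus $\sum_\nu g_{\nu2}h_\nu$, summed over the side neurons of the layer after $\mu$. These coefficients $g_{\nu2}$ are bounded below by a positive constant.*

**Proof of Claim 5.3:** Consider first $\theta(0,c^*)$ on the unmoved samples. The idle weight from $\mu$ to $\nu$ matters only in the patterns $(\mu,s)$, where the pre-activation of $\nu$ is $\tau_\nu+c^*_{\mu\nu}\tau_\mu$. By (3), this is zero at the guard and negative at the other samples. So all neurons have the same outputs as under $\theta^\circ$, and these zeros at the guards are the only vanishing pre-activations.

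Fix a sample. We show, layer by layer, that all outputs stay within $o(1)$ of these reference values as $\gamma\to0$, uniformly in $c\le c^*+\gamma$.

- A relay or core neuron has no incoming idle weight. Its pre-activation changes by $o(1)$ and keeps its sign.
- Features are nonnegative, so the pre-activation of a side neuron is at most its reference value plus $o(1)$. If the reference value is negative, the neuron stays inactive. If it is zero, the output is $o(1)$.
- If the reference value of a side neuron is positive, all side neurons of the previous layer have negative reference values and output zero. Then $c$ plays no role, and the pre-activation changes by $o(1)$.

Thus the only neurons that can change state are the side neurons in the layer after $\mu$, at the guard of $\mu$. Each adds $g_{\nu2}h_\nu$ to the output, and the guard has label $-1$. Finally, $g_{\nu2}$ is close to its value at $\theta^\circ$, which is $2$ or $\eta$. $\square$

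**Proof of Theorem 4.1:** We build an open set that contains a perfect classifier and has high loss on its whole boundary.

Take positive numbers $\rho_\nu$ for the hidden neurons and the output, with $\rho_\nu=1$ at the inputs. Multiply each weight $W_{\mu\nu}$ by $\rho_\nu/\rho_\mu$ and each bias $b_\nu$ by $\rho_\nu$. This rescaling multiplies the output by $\rho_{\rm out}$. For an arbitrary $\theta$, define recursively
$$\rho_\nu(\theta)=\rho_\mu(\theta)\,W_{\mu\nu}/W^\circ_{\mu\nu},\qquad\text{where }\mu\to\nu\text{ is the anchor of }\nu .$$
These functions are continuous. Where they are all positive, $\theta$ is the rescaling by $\rho(\theta)$ of a unique $\theta(\xi,c)$, and $(\xi,c)$ depends continuously on $\theta$. For $0<r<\gamma$, define the open set
$$\mathcal T=\{\theta:\ \rho_\nu(\theta)>0\text{ for all }\nu,\quad|\xi|<r,\quad c<c^*+\gamma\}.$$
Below, $r$ is sufficiently small and all implied constants are independent of $r$.

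Move each input by at most $r^2$. By Claim 5.3 and Taylor's theorem, the margins $M_i$ of $\theta(\xi,c)$ satisfy
$$M_i\le\dot M_i+O(r^2)\qquad\text{for }|\xi|\le r,\ c\le c^*+\gamma.\tag{7}$$
We show that $\Phi(\theta)\ge\log2-\epsilon$ at every boundary point $\theta$ of $\mathcal T$.

*Case 1: some $\rho_\mu(\theta)$ is zero.* Take points of $\mathcal T$ converging to $\theta$. If $\mu$ is hidden, it has a non-idle outgoing weight $\mu\to\nu$ that is nonzero in $\theta^\circ$. Its value $\widehat W_{\mu\nu}$ in $\theta(\xi,c)$ is bounded away from zero, and $\rho_\nu\widehat W_{\mu\nu}=\rho_\mu W_{\mu\nu}\to0$. Hence $\rho_\nu(\theta)=0$. Repeating this gives $\rho_{\rm out}(\theta)=0$. The $M_i$ are bounded, so all margins of $\theta$ vanish and $\Phi(\theta)=\log2$.

In the two remaining cases all scales are positive, and the margins of $\theta$ are $\rho_{\rm out}M_i$.

*Case 2: $c_{\mu\nu}=c^*_{\mu\nu}+\gamma$ for some idle weight.* At the guard of $\mu$ we have $h_\nu=\gamma\tau_\mu(p_\mu)+O(r)$. By Claim 5.3, the margin there is below a negative constant. All other margins are at most $O(r)$ by (7). So $\sum_iM_i<0$, and (1) applies.

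*Case 3: $|\xi|=r$.* Then $D(\xi)\ge\alpha r$. Claim 5.2 and (7) give $\sum_iM_i\le\epsilon D(\xi)$ and $\min_iM_i\le-D(\xi)/2$. Again (1) applies.

It remains to choose the endpoints. The gradient of $F$ is nonzero at every sample, by (P2). Move $p_i$ by $r^2/2$ in direction $y_i\nabla F(p_i)$. Then $\theta^\circ\in\mathcal T$ classifies all samples correctly. Multiplying its output weights by a large number gives $\theta_0\in\mathcal T$ with $\Phi(\theta_0)<\epsilon$.

Let $\theta_1$ output a large multiple of the fourth coordinate, passed through two neurons per layer by the identity $t=\sigma(t)-\sigma(-t)$. Set all other parameters to zero. Some anchors then vanish, so $\theta_1\notin\mathcal T$. Every path from $\theta_0$ to $\theta_1$ meets the boundary of $\mathcal T$. $\square$

## 6 Concluding Remarks

Linear separability of the data connects all solutions of a shallow binary classifier of width three. Once there is a second hidden layer or a third class, it gives no such guarantee until the width is of order $N$. The assumption on hidden features in [1] is thus essential, even for the simplest tasks.

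Our negative results are worst-case statements, and we do not claim that SGD finds the trapped solutions. It would be interesting to know whether training on separable data keeps the hidden features separable, since Theorem 4.2 would then apply to its output. The dependence of $w(N,L)$ on $L$, between the orders $N/L$ and $N$, also remains open.

## A Missing Proofs

### A.1 Proof of Theorem 4.2

Consider first a single layer with an affine readout, $g=b+\sum_{k=1}^na_k\sigma(z_k)$, where $n\ge3$. Let $\lambda$ separate its inputs. We perform four steps, none of which decreases any margin.

1. Replace $z_k$ by $z_k+t\operatorname{sign}(a_k)\lambda$ and increase $t$. Each term $y_ia_k\sigma(z_k(x_i))$ is nondecreasing in $t$. For large $t$, the neurons with $a_k>0$ are active exactly on the positive class, and those with $a_k<0$ exactly on the negative class.
2. If two weights $a_k$ have the same sign, move one linearly to zero while increasing the magnitude of the other sufficiently fast. Repeat until at most one weight of each sign remains. Since $n\ge3$, some neuron now has weight zero.
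3. Give that neuron the pre-activation $\lambda$ and a large positive weight, removing the old positive neuron, if any, as in step 2. Again some neuron has weight zero. Do the same with $-\lambda$ and a negative weight.
4. Move the two weights to $\pm K$, with $K$ large, while moving $b$ to zero. Using a free neuron, transfer the two neurons to positions 1 and 2 as in Claim 5.1 of [1]. Set the other neurons to zero.

The result is $g=K\sigma(\lambda)-K\sigma(-\lambda)=K\lambda$. If $b$ starts at zero, it stays there.

Apply this to layer $L-1$, with a separator of $f_{L-2}$. If the two remaining pre-activations are replaced by $\pm g$, for any affine function $g$ of $f_{L-2}$, the network outputs $Kg$. We can therefore apply the same steps to layer $L-2$ with readout $g$, and so on down to layer 1. Treating a layer does not alter the features below it.

At the end, layer 1 computes $\sigma(\pm\lambda_0)$ for a fixed separator $\lambda_0$ of the data. Each later layer depends only on one positive constant $K$. Increasing these constants increases all margins. Hence $\theta_0$ and $\theta_1$ reach a common point along piecewise linear paths of nonincreasing loss. $\square$

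### A.2 Proof of Corollary 4.3

Theorem 4.2 gives $w(N,2)\le3$. Now take width 2 and two samples with opposite labels. A loss below $\frac12\log2$ forces the output weights to have opposite signs. Swapping the two neurons therefore leads to another component, and $w(N,2)=3$.

For the lower bound with $L\ge3$, apply Theorem 4.1 with all hidden widths equal to $\lfloor N/(20(L-1))\rfloor$.

For the upper bound, let all hidden widths be at least $N$. Treat $l=1,\dots,L-2$ in turn, and let $\lambda$ separate $f_{l-1}$. On the samples, the constant function and the $n_l$ features are linearly dependent. So one feature is an affine function of the others. Move its outgoing weights linearly to zero, compensating with the other weights and the biases of layer $l+1$. Then move its pre-activation to $\lambda$. The outputs on the samples do not change, and $f_l$ becomes separable. After this is done for both endpoints, Theorem 4.2 applies. $\square$

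### A.3 Proof of Theorem 4.4

Run the construction of Section 5 with $L=2$ and $\eta=1$. There are no relays, idle weights or guards. Make two copies $(p_i,y_i,+1)$ and $(p_i,y_i,-1)$ of the samples, and name the classes $0,+,-$. A sample of copy $\pm$ belongs to class $\pm$ if $y_i=1$, and to class $0$ otherwise. In terms of the last two coordinates, the functions $-x_4$ and $x_4\pm x_5-1$ separate the classes.

The loss depends only on the two logit differences $F_\pm$ between class $\pm$ and class $0$. We regard these as the outputs of the network. A sample of copy $\pm$ has loss at least $\psi(y_iF_\pm)$. Hence $\Phi\ge\frac12\max(\Phi_+,\Phi_-)$, where $\Phi_\pm$ is the binary loss of $F_\pm$ on copy $\pm$.

Take the base point $F_\pm=\pm F$, give each output its own anchor and scale, and define $\mathcal T$ as before. The vector $\xi$ now also contains the weights $v'$ leaving the fifth input. By (4), the derivatives $\dot M_i^\pm$ sum to $\pm4V^\pi$ on each parallelogram. Therefore
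$$\sum_i\dot M_i^++\sum_i\dot M_i^-=0.\tag{8}$$

Let $D(\xi)$ be the largest of the numbers $-\dot M_i^\pm$. If $D(\xi)\le0$, they all vanish by (8), and so do all $V^\pi$. Here $V^s=\sum_{k\in S_s}a_kv_k$ and $V^{(\nu,s)}=V^s+v_\nu$, so $v=0$. On copy $\pm$ the effective biases are $b\pm v'$. Applying Claim 5.1 to each copy gives $\xi=0$. Thus $D(\xi)\ge\alpha|\xi|$ for some $\alpha>0$.

Move the inputs by at most $r^2$, and consider a boundary point of $\mathcal T$. If a scale vanishes, Case 1 shows that $\Phi_+$ or $\Phi_-$ equals $\log2$. Otherwise $|\xi|=r$. By symmetry, suppose that the maximum defining $D(\xi)$ is attained in copy $+$. If $\sum_i\dot M_i^+\le\epsilon D(\xi)/2$, Case 3 gives $\Phi_+\ge\log2-\epsilon$. If not, (8) gives
$$\sum_iM_i^-\le-\epsilon\alpha r/2+O(r^2)<0,$$
and (1) applies to $\Phi_-$. So $\Phi\ge\frac12\log2-\epsilon$ on the boundary.

For small $\delta>0$, the network with $F_+=F$ and $F_-=-F-\delta\sum_{k=1}^4h_k$ lies in $\mathcal T$. Near the samples, $F_++F_-<0$. Move each sample of copy $-$ by $O(\delta)$ onto $\{F_-=0\}$, which is possible because $\nabla F\neq0$. Now on copy $\pm$ the output $F_\pm$ is zero and the other output is negative. A further arbitrarily small move makes $y_iF_\pm>0$, so that all samples are classified correctly. For small $\delta$ the total displacement is below $r^2$. Scaling the outputs gives $\theta_0\in\mathcal T$.

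Finally, let $\theta_1$ apply $\sigma$ to the three separators, feed each result to its own logit with a large weight, and leave the other neurons zero. Then $\theta_1\notin\mathcal T$. $\square$

### A.4 Proof of Theorem 4.5

Let $m=n_1$. By padding the inputs with zeros, we may assume $n_0=m+1$. Let $Q=[0,1]^m$ and
$$T_u\phi(z)=\int_1^2\phi(z-\lambda u)\,d\lambda ,$$
which is a contraction of $L^1(\mathbb R^m)$. Fix $r>0$ such that $\|T_u\mathbf 1_Q-\mathbf 1_Q\|_1\le\epsilon$ whenever $|u|=r$.

Put $\chi_K(p)=\mathbf 1_Q(p)\operatorname{sign}\sin(K|p|^2)$. For $|u|=r$ we have $|z-\lambda u|^2=r^2(\lambda-\lambda_0)^2+\text{const}$. On each side of $\lambda_0$, the intervals of constant sign have length at most $\sqrt{\pi/K}/r$, and the complete ones alternate in sign with decreasing lengths. Since $Q$ is convex, $|T_u\chi_K|\le6\sqrt{\pi/K}/r$. These functions are supported in a fixed bounded set. So for large $K$, we have $\|T_u\chi_K\|_1\le\epsilon/2$ for all $|u|=r$.

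ReLU networks with one hidden layer are dense in $L^1(Q)$ [16]. Choose one, $\phi$, with $n^*\ge2$ neurons, such that $\chi=\mathbf 1_Q\operatorname{sign}\phi$ satisfies $\|\chi-\chi_K\|_1\le\epsilon/2$. By including a small generic constant in $\phi$, we may assume that it is nonzero almost everywhere. Then $\|T_u\chi\|_1\le\epsilon$ for all $|u|=r$.

Draw $p$ uniformly from $Q$ and, independently, $\lambda$ uniformly from $[1,2]$. Set $y=\chi(p)$ and $x=(p,\lambda y)$. The last coordinate separates the classes with margin 1. Write the first-layer pre-activation as $Ap+\lambda yv+b$, with $A\in\mathbb R^{m\times m}$. Let $\theta_0$ have $A=I$, $v=b=0$ and output $\phi(p)$. Let $\theta_1$ have $A=0$, $v\ne0$ and output $\lambda y$. Both have error zero.

Along a path from $\theta_0$ to $\theta_1$, consider the times at which $v=Au$ for some $|u|\le r$. They form a closed set that contains $0$ but not $1$. At the last such time we can take $|u|=r$. Indeed, if $A$ is invertible this follows from maximality, and otherwise we can move $u$ along the kernel of $A$.

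At that time the output is a function of $z=p+\lambda yu$ alone. The joint densities of $z$ and $y=\pm1$ are
$$\pi_\pm=\tfrac12T_{\pm u}(\mathbf 1_Q\pm\chi).$$
Each is within $\epsilon$ of $\frac12\mathbf 1_Q$ in $L^1$. Hence every function of $z$ has error probability at least
$$\int\min(\pi_+,\pi_-)=\tfrac12\big(1-\|\pi_+-\pi_-\|_1\big)\ge\tfrac12-\epsilon.\qquad\square$$
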